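\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

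\title{A short proof of the linear convergence of splitting methods under metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Pan proved that the Davis--Yin splitting method converges linearly when the sum of the three operators is metrically subregular and one of the two operators treated by resolvents is Lipschitz continuous. We give a short, self-contained proof. One step of the method is rewritten in a form in which the two cases of the theorem differ by an interchange of two Lipschitz maps. A single estimate then covers both cases, together with the generalized proximal point, forward-backward and Douglas--Rachford algorithms. The resulting rate is at least as good as each of the rates proved by Shen and Pan.
\end{abstract}

\section{Introduction}\label{sec1}

Let $\Z$ be a Euclidean space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Consider the inclusion
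\begin{equation}\label{problem}
 0\in\cF z,\qquad \cF:=\cA+\cB+\cC,
\end{equation}
where $\cA,\cB:\Z\rightrightarrows\Z$ are maximal monotone, $\cC:\Z\to\Z$ is $\vartheta$-cocoercive, and $\cF^{-1}(0)\neq\emptyset$. In many applications $\cA$ or $\cB$ is a Lipschitz map. In the primal-dual optimality system of a composite convex program, for example, one of them is linear and skew-adjoint.

\medskip

The method of Davis and Yin \cite{DY17} solves \eqref{problem} using the resolvents of $\cA$ and $\cB$ and the values of $\cC$. It contains the generalized proximal point algorithm (PPA) \cite{EB92}, forward-backward splitting (FBS) and Douglas--Rachford splitting (DRS) \cite{LM79}. Such iterations are known to converge linearly when the fixed-point residual bounds the distance to the fixed points; see \cite{BNP15,LFP16,PVZ21}, and \cite{Alc26} for a recent nonmonotone version. That hypothesis concerns the algorithm rather than the problem. Shen and Pan \cite{SP15} derived it from the metric subregularity of $\cF$ itself, provided that $\cA$ or $\cB$ is Lipschitz continuous, and so extended Leventhal's theorem on the PPA \cite{Lev09}. Methods of forward-backward type have since been treated in \cite{DL18,Gis21}, but we know of no other proof of the general result, \cite[Theorem 3.5]{SP15}.

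\medskip

The purpose of this paper is to simplify that proof. As in \cite{SP15}, we combine a Fej\'er inequality with an error bound, and the gain lies in the error bound. In \cite{SP15} it is obtained by six separate chains of estimates, according to the algorithm and to which operator is Lipschitz continuous. These rely on two lemmas about fixed-point sets, which are in turn deduced from \cite{BC11,DY17,EB92}. We replace all of this by one substitution (Lemma \ref{step}) and one estimate, \eqref{EB}. The Fej\'er inequality and the convergence of the iterates are proved directly, so the only result quoted in the proof of the main theorem is Minty's theorem on resolvents.

\section{Preliminaries}\label{sec2}

An operator $\cA:\Z\rightrightarrows\Z$ is monotone if $\langle a-a',z-z'\rangle\ge0$ whenever $a\in\cA z$ and $a'\in\cA z'$. If $\cA$ is maximal monotone and $\gamma>0$, then by Minty's theorem the resolvent $\cJ_{\gamma\cA}:=(\cI+\gamma\cA)^{-1}$ is single-valued, defined on all of $\Z$, and nonexpansive \cite[Chapter 23]{BC11}. The map $\cC$ is $\vartheta$-cocoercive if
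\[
 \langle\cC z-\cC z',z-z'\rangle\ge\vartheta\|\cC z-\cC z'\|^2\qquad\text{for all }z,z'\in\Z.
\]
It is then $\vartheta^{-1}$-Lipschitz, by the Cauchy--Schwarz inequality. Throughout we fix
\[
 \gamma\in(0,2\vartheta)\qquad\text{and}\qquad\delta:=2-\frac{\gamma}{2\vartheta}.
\]
When $\cC=0$ we allow $\vartheta=+\infty$, with the conventions $\gamma/\vartheta=0$ and $\vartheta\cdot0=0$.

\begin{definition}
The operator $\cF$ is metrically subregular at a point $(z^*,0)$ of its graph, with constant $\kappa>0$, if $z^*$ has a neighborhood $U$ such that
\[
 \dist(w,\cF^{-1}(0))\le\kappa\|e\|\qquad\text{for all }w\in U\text{ and }e\in\cF w.
\]
\end{definition}

The rates will be proved under the following assumption.
\begin{description}
\item[(L)] One of $\cA$ and $\cB$, denoted by $\cD$, is a $\beta^{-1}$-Lipschitz map from $\Z$ to $\Z$.
\end{description}
Under (L) we write $\ell:=\gamma/\beta$, allowing $\ell=0$ when $\cD=0$, and
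\[
 \cH:=\cI+\gamma\cD,\qquad \cG:=\cI-\gamma\cD-\gamma\cC.
\]
On expanding the squared norms, cocoercivity shows that $\cI-\gamma\cC$ is nonexpansive, and monotonicity shows that $\cI-\gamma\cD$ is $\sqrt{1+\ell^2}$-Lipschitz. Hence $\cH$ and $\cG$ have the Lipschitz constants
\begin{equation}\label{Lip}
 L_{\cH}:=1+\ell,\qquad L_{\cG}:=\min\big\{1+\ell,\ \gamma/\vartheta+\sqrt{1+\ell^2}\big\}.
\end{equation}

\section{Linear convergence of the splitting algorithms}\label{sec3}

The first subsection proves the main theorem, and the next two specialize it to the other algorithms. The last subsection, which is not needed for the rates, compares the subregularity of $\cF$ with that of the fixed-point residual.

\subsection{The Davis--Yin three-operator splitting algorithm}

Starting from $x^0\in\Z$, the algorithm computes
\begin{equation}\label{DY}
 z^k=\cJ_{\gamma\cB}x^k,\qquad
 y^k=\cJ_{\gamma\cA}(2z^k-x^k-\gamma\cC z^k),\qquad
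 x^{k+1}=x^k+\lambda_k(y^k-z^k).
\end{equation}
Thus each $x\in\Z$ determines a unique pair $(y,z)$ with
\begin{equation}\label{incl}
 x-z\in\gamma\cB z,\qquad 2z-x-\gamma\cC z-y\in\gamma\cA y,
\end{equation}
and this pair depends continuously on $x$. Put $\cT x:=x+y-z$. The fixed points of $\cT$ correspond to the solutions of \eqref{incl} with $y=z$. For a given point $y=z=p$, the two inclusions have a common solution $x$ exactly when $0\in\cF p$. Hence $\Fix\cT\ne\emptyset$ and $\cJ_{\gamma\cB}(\Fix\cT)=\cF^{-1}(0)$.

Under (L), one of the two inclusions is an equation, which can be solved for $x$.

\begin{lemma}\label{step}
Assume {\rm(L)} and let $x,y,z\in\Z$. Set $(w,\cP,\cQ):=(z,\cH,\cG)$ if $\cD$ is $\cA$, and $(w,\cP,\cQ):=(y,\cG,\cH)$ if $\cD$ is $\cB$. Then \eqref{incl} is equivalent to
\begin{equation}\label{form}
 x=\cQ w+\cH z-\cH y,\qquad \cP z-\cP y\in\gamma\cF w.
\end{equation}
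\end{lemma}
\begin{proof}
Note that $\cG+\cH=2\cI-\gamma\cC$. If $\cD$ is $\cA$, the second inclusion of \eqref{incl} says that $x=\cG z+\cH z-\cH y$, and the first then reads $\cH z-\cH y\in z-\cG z+\gamma\cB z=\gamma\cF z$. If $\cD$ is $\cB$, the first says that $x=\cH z$, and the second then reads $\cG z-\cG y\in y-\cG y+\gamma\cA y=\gamma\cF y$.
\end{proof}

\begin{theorem}\label{main}
Let $\{x^k\}$, $\{y^k\}$ and $\{z^k\}$ be given by \eqref{DY}, where $\lambda_k\in[0,\delta]$ and $\sum_k\lambda_k(\delta-\lambda_k)=+\infty$.
\begin{description}
\item[(a)] For every $\bar x\in\Fix\cT$ and every $k$,
\begin{equation}\label{Fejer}
 \|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\lambda_k(\delta-\lambda_k)\|x^k-\cT x^k\|^2.
\end{equation}
Moreover, $x^k$ tends to some $x^*\in\Fix\cT$, and $y^k,z^k$ tend to $z^*:=\cJ_{\gamma\cB}x^*\in\cF^{-1}(0)$.
\item[(b)] Suppose that {\rm(L)} holds and that $\cF$ is metrically subregular at $(z^*,0)$ with constant $\kappa$. Then, for all sufficiently large $k$,
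\begin{equation}\label{rate}
 \dist^2(x^{k+1},\Fix\cT)\le\Big(1-\frac{\lambda_k(\delta-\lambda_k)}{M^2}\Big)\dist^2(x^k,\Fix\cT),
\end{equation}
where $M:=L_{\cH}(1+tL_{\cG})$ and $t:=\kappa/\gamma$.
\end{description}
\end{theorem}
\begin{proof}
We write $x,y,z$ for $x^k,y^k,z^k$, and put $r:=x-\cT x=z-y$.

\medskip\noindent
(a) Let $p:=\cJ_{\gamma\cB}\bar x$, $b:=(x-z)-(\bar x-p)$ and $c:=\gamma(\cC z-\cC p)$. Both $(x,y,z)$ and $(\bar x,p,p)$ satisfy \eqref{incl}, so the monotonicity of $\cB$ and $\cA$ gives
\[
 \langle b,z-p\rangle\ge0,\qquad\langle r-b-c,y-p\rangle\ge0.
\]
Adding these, and using $b+y-p=x-\bar x-r$ and then cocoercivity, we get
\[
 \langle x-\bar x-r,r\rangle\ge\langle c,z-p\rangle-\langle c,r\rangle
 \ge\frac{\vartheta}{\gamma}\|c\|^2-\|c\|\|r\|\ge-\frac{\gamma}{4\vartheta}\|r\|^2.
\]
Thus $2\langle x-\bar x,r\rangle\ge\delta\|r\|^2$, and expanding $\|x-\lambda_kr-\bar x\|^2$ yields \eqref{Fejer}.

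By \eqref{Fejer} and the divergence of the series, $\{x^k\}$ is bounded and $\liminf_k\|x^k-\cT x^k\|=0$. Since $\cT$ is continuous, some cluster point $x^*$ lies in $\Fix\cT$. As $\|x^k-x^*\|$ is nonincreasing, $x^k\to x^*$. By continuity, $y^k,z^k\to z^*$.

\medskip\noindent
(b) Take $w,\cP,\cQ$ from Lemma \ref{step}. For each $p\in\cF^{-1}(0)$ the triple $(\cQ p,p,p)$ satisfies \eqref{form}, so $\cQ p\in\Fix\cT$. By (a), $w$ lies in the neighborhood of subregularity once $k$ is large. The two relations in \eqref{form} then give, in turn,
\begin{equation}\label{EB}
 \dist(x,\Fix\cT)\le L_{\cQ}\dist(w,\cF^{-1}(0))+L_{\cH}\|r\|
 \le(tL_{\cP}L_{\cQ}+L_{\cH})\|r\|=M\|r\|,
\end{equation}
because $L_{\cP}L_{\cQ}=L_{\cG}L_{\cH}$. Insert this in \eqref{Fejer} and take the infimum over $\bar x$.
\end{proof}

Theorem \ref{main} contains \cite[Theorem 3.5]{SP15}, whose parts (b) and (c) establish \eqref{rate} with $M$ replaced by
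\begin{align*}
 M_{\cA}&=2+\gamma/\vartheta+\big(\gamma/\vartheta+\sqrt{1+\ell^2}\big)\big(1+t(1+\ell)\big)&&\text{when $\cA$ is Lipschitz},\\
 M_{\cB}&=(1+\ell)\big(1+t(1+\ell)\big)&&\text{when $\cB$ is Lipschitz}.
\end{align*}
Indeed, $M=1+\ell+L_{\cG}\,t(1+\ell)$. Both $\ell$ and $L_{\cG}$ are at most $\gamma/\vartheta+\sqrt{1+\ell^2}$, so $M<M_{\cA}$. Since $L_{\cG}\le1+\ell$, we also have $M\le M_{\cB}$. The statement of \cite[Theorem 3.5(c)]{SP15} omits the square on the first factor $1+\ell$ of $M_{\cB}^2$. This is a misprint: the proof there gives $M_{\cB}^2$, and Section \ref{sec4} shows that the bound is false without the square.

\begin{remark}\rm
Part (a) is due to Davis and Yin \cite{DY17}. Its proof above is the usual monotonicity computation, made only against a fixed point, followed by the usual Fej\'er argument. The passage from an error bound to a rate is also standard \cite{Lev09,BNP15,LFP16}. The residual inclusions in \eqref{form} and the description of $\Fix\cT$ through $\cQ$ appear in \cite{SP15} as separate facts; what shortens the proof is to state them as one equivalence, symmetric in $\cG$ and $\cH$. When $\cD$ is $\cB$, the lemma reflects the observation of Patrinos, Stella and Bemporad \cite{PSB14} that a DRS step with a smooth term contains an FBS step taken from $z$. When $\cD=0$, its two cases are the forward-backward and backward-forward algorithms, whose relationship is studied in \cite{APR18}.
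\end{remark}

\subsection{Forward-backward splitting and the generalized PPA}

Let $\cD=\cB=0$. Then $x^k=z^k$, $\cT=\cJ_{\gamma\cA}(\cI-\gamma\cC)$ and $\Fix\cT=\cF^{-1}(0)$, and \eqref{DY} is the over-relaxed FBS algorithm. Here $L_{\cG}=L_{\cH}=1$, so \eqref{rate} becomes
\begin{equation}\label{FB}
 \dist^2(z^{k+1},\cF^{-1}(0))\le\Big(1-\frac{\gamma^2\lambda_k(\delta-\lambda_k)}{(\gamma+\kappa)^2}\Big)\dist^2(z^k,\cF^{-1}(0)).
\end{equation}
Theorem 3.2 of \cite{SP15} is this case of Theorem \ref{main} with $\delta':=\min\{1,\vartheta/\gamma\}+\frac12$ in place of $\delta$. It follows because $\delta'\le\delta$. To see this, put $s:=\gamma/\vartheta$; then $\delta-\delta'$ equals $(1-s)/2$ for $s\le1$ and $(s-1)(2-s)/(2s)$ for $1\le s<2$.

If also $\cC=0$, the iteration is the generalized PPA for $\cF=\cA$, with any $\gamma>0$ and $\delta=2$. Theorem \ref{main} is then exactly \cite[Theorem 3.1]{SP15}.

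\subsection{Douglas--Rachford splitting}

Let $\cC=0$ and $\vartheta=+\infty$. Then \eqref{DY} is the generalized DRS algorithm, with any $\gamma>0$ and $\delta=2$. Whichever of $\cA$ and $\cB$ is Lipschitz continuous, \eqref{rate} holds with
\begin{equation}\label{MDR}
 M=(1+\ell)\big(1+t\sqrt{1+\ell^2}\big).
\end{equation}
This equals the constant of \cite[Theorem 3.3(c)]{SP15}. It is smaller than that of \cite[Theorem 3.3(b)]{SP15}, which is $M_{\cA}$ with $\gamma/\vartheta=0$.

Eckstein and Bertsekas \cite{EB92} showed that here $\cS:=\cT^{-1}-\cI$ is maximal monotone, so that DRS is the generalized PPA for $\cS$ with stepsize $1$. Applying \eqref{FB} to $\cS$ gives the remaining rate of Shen and Pan, \cite[Theorem 3.4]{SP15}.

\subsection{Equivalent conditions for the metric subregularity}

The passage from $\cF$ to $\cI-\cT$ in \eqref{EB} can be reversed. For the forward-backward residual this is known \cite[Lemma 3.3]{SP15}, \cite{DL18}, and the argument below adapts the one used there.

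\begin{proposition}\label{equiv}
Assume {\rm(L)}, and let $x^*\in\Fix\cT$ and $z^*=\cJ_{\gamma\cB}x^*$. Then $\cF$ is metrically subregular at $(z^*,0)$ if and only if $\cI-\cT$ is metrically subregular at $(x^*,0)$.
\end{proposition}
\begin{proof}
If $\cF$ is subregular, then \eqref{EB} holds for all $x$ near $x^*$, since $w\to z^*$ as $x\to x^*$.

Conversely, let $\cI-\cT$ be subregular with constant $\kappa'$. Given $e=a+b+\cC z$ with $a\in\cA z$ and $b\in\cB z$, put $x:=z+\gamma b$. Then $\cJ_{\gamma\cB}x=z$ and
\[
 \|x-\cT x\|=\|\cJ_{\gamma\cA}(z+\gamma a)-\cJ_{\gamma\cA}(z+\gamma a-\gamma e)\|\le\gamma\|e\|.
\]
The point $x$ equals $\cQ z+\gamma e$ if $\cD$ is $\cA$, and $\cQ z$ if $\cD$ is $\cB$, while $x^*=\cQ z^*$ by Lemma \ref{step}. Hence there is $\varepsilon>0$ such that $x$ lies in the neighborhood of subregularity whenever $\|z-z^*\|\le\varepsilon$ and $\|e\|\le\varepsilon$. Since $\cJ_{\gamma\cB}$ is nonexpansive and maps $\Fix\cT$ onto $\cF^{-1}(0)$, we then have
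\[
 \dist(z,\cF^{-1}(0))\le\dist(x,\Fix\cT)\le\kappa'\gamma\|e\|.
\]
If instead $\|z-z^*\|\le\varepsilon<\|e\|$, the left side is less than $\|e\|$. So $\cF$ is subregular with constant $\max\{1,\kappa'\gamma\}$.
\end{proof}

For $\cC=0$, Shen and Pan \cite[Section 3.5]{SP15} left open whether, under (L), the subregularity of $\cS$ at $(x^*,0)$ is a weaker condition than that of $\cF$ at $(z^*,0)$. The two are equivalent. To see this, apply Proposition \ref{equiv} to $(\cA,\cB,0)$ with stepsize $\gamma$ and to $(\cS,0,0)$ with stepsize $1$; both give the same map $\cT$.

\section{A toy example}\label{sec4}

Identify $\mathbb{R}^2$ with $\mathbb{C}$, take $\gamma=1$ and $\ell,t>0$, and let
\[
 \cA z=-i(\ell+t^{-1})z,\qquad\cB z=i\ell z,\qquad\cC=0.
\]
The maps $\cA$ and $\cB$ are skew-adjoint, hence maximal monotone. The map $\cB$ is $\ell$-Lipschitz, and $\cF z=-iz/t$ is metrically subregular at $(0,0)$ with $\kappa=t$. Solving \eqref{incl} gives
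\[
 x-\cT x=\frac{-ix}{(1+i\ell)\big(t-i(1+t\ell)\big)}.
\]
So $\Fix\cT=\{0\}$ and $\|x\|=m\|x-\cT x\|$, where $m^2:=(1+\ell^2)\big(t^2+(1+t\ell)^2\big)$. The map $2\cT-\cI=(2\cJ_{\cA}-\cI)(2\cJ_{\cB}-\cI)$ is a product of two rotations. Therefore $\langle x,x-\cT x\rangle=\|x-\cT x\|^2$, and
\begin{equation}\label{exact}
 \|x^{k+1}\|^2=\Big(1-\frac{\lambda_k(2-\lambda_k)}{m^2}\Big)\|x^k\|^2\qquad\text{for all }k.
\end{equation}
The constant \eqref{MDR} satisfies $M^2\le4(1+\ell^2)(1+t^2+t^2\ell^2)\le4m^2$. It is thus within a factor $2$ of the best possible constant for DRS, for all $\ell$ and $t$. This holds in both cases of (L), since interchanging $\cA$ and $\cB$ leaves $\cT$ unchanged in this example.

Finally, take $\ell=3$, $t=1$, $\lambda_k\equiv1$ and $x^0\ne0$, and regard $\cC=0$ as $2$-cocoercive, so that $\delta=7/4$. By \eqref{exact}, each step multiplies $\|x^k\|^2$ by exactly $1-1/170$. With $(1+\ell)(1+t(1+\ell))^2=100$ in place of $M^2$, inequality \eqref{rate} would give the smaller factor $1-3/400$. This confirms the misprint noted after Theorem \ref{main}.

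\section{Conclusion}

When $\cA$ or $\cB$ is Lipschitz continuous, a Davis--Yin step is equivalent to the two relations \eqref{form}. They turn the metric subregularity of $\cF$ into an error bound for the iteration in one line. All the convergence theorems of \cite{SP15} follow, with the single constant $M=L_{\cH}(1+\kappa L_{\cG}/\gamma)$.

\end{document}
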